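# The hardest subclass and tight bounds for learning from equivalence queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a class of at most $N$ concepts can be learned on every subdomain with $q$ equivalence and membership queries. Balcázar, Castro, Guijarro and Simon showed that $O(q\log N)$ equivalence queries alone then suffice. We determine the true worst case for deterministic learners and all $2\le q\le N$. It is $\Theta(q\min\{\log(2N/q),\,q\})$ if hypotheses must belong to the class, and $\Theta(q\min\{\log(2N/q),\,q\log q\})$ if they come from an arbitrary prescribed superclass. The first lower bound holds even for classes whose restrictions can all be identified by membership queries alone. We also answer an open question of the same authors: counterexamples drawn uniformly from an unknown subdomain save at most a factor $O(\log N)$ in the number of queries, at any fixed confidence and for every hypothesis class.

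## 1 Introduction

In Angluin's model of exact learning [1], a learner identifies a target from a concept class $\mathcal C$ by asking equivalence queries (EQs), with hypotheses from a class $\mathcal H\supseteq\mathcal C$, and possibly membership queries (MQs). Hellerstein et al. [12] characterized polynomial learnability from both kinds of queries by means of certificates. Balcázar, Castro, Guijarro and Simon [5] did the same for EQs alone, using the strong consistency dimension, and found a link between the two models. Let $h(\mathcal C,\mathcal H)$ be the number of EQs and MQs needed for the hardest subclass obtained by restricting the domain. Their Corollary 7 states that

$$h(\mathcal C,\mathcal H)\le \mathrm{LC}^{EQ}(\mathcal C,\mathcal H)\le\lceil h(\mathcal C,\mathcal H)\ln|\mathcal C|\rceil+1. \tag{1}$$

One might hope to remove the logarithm, so that some restriction of the domain would always cancel the benefit of MQs. When all hypotheses are allowed, a theorem of Auer and Long [4] does remove it. For general $\mathcal H$, Chase and Freitag [7] and Hanneke, Livni and Moran [11] gave upper bounds that do not involve $|\mathcal C|$. The better one is $O(Ld\log d)$, where $L$ is the Littlestone dimension and $d$ the strong consistency dimension. The standard example that needs $\Omega(Ld)$ queries is a product of classes of singletons. It is equally hard with MQs, so it shows no gap in (1).

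Our first contribution determines the largest possible gap. Let $h^{MQ}(\mathcal C)$ be defined like $h(\mathcal C,\mathcal C)$, but for learners that ask only MQs and then one EQ, which must succeed.

**Theorem 1** *Let $2\le q\le N$, and consider classes with $|\mathcal C|\le N$.*

*(a) The maximum of $\mathrm{LC}^{EQ}(\mathcal C,\mathcal C)$ subject to $h(\mathcal C,\mathcal C)\le q$ is*
$$\Theta\big(q\cdot\min\{\log(2N/q),\ q\}\big).$$
*The same holds under the stronger condition $h^{MQ}(\mathcal C)\le q$.*

*(b) The maximum of $\mathrm{LC}^{EQ}(\mathcal C,\mathcal H)$ over pairs $\mathcal C\subseteq\mathcal H$ with $h(\mathcal C,\mathcal H)\le q$ is*
$$\Theta\big(q\cdot\min\{\log(2N/q),\ q\log q\}\big).$$

The lower bounds and the upper bound $O(q^2)$ in (a) are new. The other upper bounds follow from [4, 5, 11]. We also show that no function of the Littlestone dimension can replace $\ln|\mathcal C|$ in (1), even for $\mathcal H=\mathcal C$ and with $h^{MQ}$ in place of $h$.

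Our second contribution concerns random counterexamples. If their distribution is known, $O(\log|\mathcal C|)$ expected queries suffice [3]; see [6] for extensions. If it is unknown and arbitrary, learning is as hard as with an adversary [5, 9]. In between lie distributions that are uniform on an unknown subdomain. It was shown in [5] that these save at most a factor $O(\log|\mathcal C|)$ when $\mathcal H=\mathcal C$, and the case of longer hypotheses was left open. We prove the same bound for every $\mathcal H$, and give pairs $\mathcal C\subseteq\mathcal H$ that attain it up to a constant factor.

We count queries and disregard running time. Learners are deterministic, except in Section 4. The domain $X$ is finite, $\mathcal C\subseteq\mathcal H\subseteq2^X$, and $\log$ has base 2. A *sample* is a partial function from $X$ to $\{0,1\}$. The *version space* consists of the concepts consistent with the answers received so far. The quantity $\mathrm{LC}^{\mathcal O}(\mathcal C,\mathcal H)$ is the optimal worst-case number of queries of the kinds $\mathcal O$, including the EQ answered YES. Thus
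$$h(\mathcal C,\mathcal H)=\max_{S\subseteq X}\mathrm{LC}^{EQ,MQ}(\mathcal C|S,\mathcal H|S).$$
We omit $\mathcal H$ when it equals $\mathcal C$, and call this case *strictly proper*. In the notation of [5], $\mathcal C=\mathcal C_{n,m}$ and $\mathcal H=\mathcal C_{n,M}$, and the strictly proper case is $M=m$.

The *strong consistency dimension* $\mathrm{scdim}(\mathcal C,\mathcal H)$ is the least $d\geq1$ such that every sample consistent with no hypothesis has a subsample of at most $d$ examples consistent with no concept. The *Littlestone dimension* $\mathrm{Ldim}(\mathcal C)$ equals the optimal mistake bound with unrestricted hypotheses [14]. We use four published facts.

- **(F1)** $\mathrm{scdim}(\mathcal C,\mathcal H)\le h(\mathcal C,\mathcal H)$ [5, Theorems 4 and 5].
- **(F2)** $\mathrm{LC}^{EQ}(\mathcal C,\mathcal H)\le 1+O(\mathrm{Ldim}(\mathcal C)\,d\log d)$ for $d=\max\{2,\mathrm{scdim}(\mathcal C,\mathcal H)\}$ [11, Theorem 1].
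- **(F3)** $\mathrm{Ldim}(\mathcal C)=O(\mathrm{LC}^{EQ,MQ}(\mathcal C,2^X))$ [4].
- **(F4)** If $\mathcal C_1,\mathcal C_2$ have Littlestone dimension at most $L$, then $\{C_1\cup C_2: C_i\in\mathcal C_i\}$ has Littlestone dimension $O(L)$ [10].

## 2 Windows and their Applications

The classes in this section are built on a forest. An adversary makes the EQ-learner descend the forest one level at a time, and charges many queries for each level. A learner with MQs can instead begin at the deepest level present in its subdomain. Subsection 2.1 gives the tools, Subsection 2.2 proves the lower bound for Theorem 1(a), and Subsection 2.3 makes the Littlestone dimension constant.

Labels that the adversary does not need will be chosen at random. Li et al. [13] used this device to separate the eluder dimension from the star number. Here the adversary needs enough instances to respond to every learner, yet few enough for a union bound. Windows are designed to meet both needs.

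### 2.1 Windows and Chains

Let $k$ be a positive multiple of 4, and let $\ell\ge0$. Take $k$ complete 4-ary trees, with roots on level 0 and leaves on level $\ell$. Draw them side by side, so that each level is ordered from left to right. Every node counts as its own ancestor. A node is *below* a set $A$ if it has an ancestor in $A$.

For a nonempty set $A$ of nodes on level $j$, let $A^{(i)}$ be the set of their ancestors on level $i$, and put
$$e(A)=\sum_{i=0}^{j}\big(|A^{(i)}|-1\big).$$
A *window* is a set $A$ of $k$ nodes on one level with $e(A)\le 2k$. The roots form a window.

**Lemma 2**

*(a) The nodes of a window have at most $2k+\ell+1$ ancestors in all.*

*(b) There are at most $2^{5k+4\ell+5}$ windows.*

*(c) If $A$ is a window on a level $j<\ell$, and $B\subseteq A$ has at least $k/2$ nodes, then some window consists of children of nodes of $B$.*

**Proof.** A window $A$ on level $j$ has $e(A)+j+1$ ancestors, which gives (a). At most $k+j+1$ of them lie outside $A$. Describe $A$ by $k$ bits indicating which roots are ancestors, followed by four bits for each ancestor outside $A$, in breadth-first order, indicating which of its children are ancestors. Thus level $j$ has at most $2^{5k+4j+4}$ windows. Summing over $j$ gives (b).

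For (c), assume $|B|=k/2$, and split $B$ into its left half $B_1$ and its right half $B_2$. On each level the halves have at most one common ancestor. Hence $e(B_1)+e(B_2)\le e(B)\le 2k$, and some half $B_s$ has $e(B_s)\le k$. Its $k$ children form a set $A'$ with $e(A')=e(B_s)+k-1\le 2k$. •

In both constructions, each instance belongs to one window and inherits its level. The instances of a window form its *block*. Concepts are indexed, and it does no harm if two of them coincide as sets.

A *chain* of length $t$ consists of distinct instances $x_1,\dots,x_t$ of nonincreasing levels, labels $b_1,\dots,b_t$, and concepts $C_1,\dots,C_t$ such that
$$C_i(x_s)=b_s\ \text{ for } s<i,\qquad C_i(x_i)\ne b_i. \tag{2}$$
In particular, for $i<i'$, the concepts $C_i$ and $C_{i'}$ agree on $x_1,\dots,x_{i-1}$ and differ on $x_i$.

**Lemma 3** *If there is no chain of length $t$, then $h^{MQ}(\mathcal C)\le t$.*

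**Proof.** Given $S$, scan its instances in order of nonincreasing level. Ask an MQ exactly when the version space is not unanimous on the current instance, as in the selective sampling of [8]. At the end, all remaining concepts agree on $S$, and one EQ succeeds.

For each MQ, choose a concept that its answer removed from the version space. The queries, the answers and these concepts form a chain. Since prefixes of chains are chains, fewer than $t$ MQs were asked. •

### 2.2 EQs Alone versus MQs on Every Subclass

**Theorem 4** *For every positive multiple $k$ of 4 and every $\ell\ge0$, there is a class $\mathcal C$ with*
$$|\mathcal C|\le k4^\ell,\qquad h^{MQ}(\mathcal C)\le 20(k+\ell),\qquad \mathrm{LC}^{EQ}(\mathcal C)\ge k\ell/2+k.$$

**Proof.** The instances are the pairs $(A,a)$, where $A$ is a window and $a\in A$. For every window $A$ and every node $v$ on its level, define a nonempty *pattern* $P(A,v)\subseteq A$. If $v\in A$, let $P(A,v)=\{v\}$. Otherwise choose $P(A,v)$ uniformly among the nonempty subsets of $A$, independently of all other choices.

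There is one concept for each leaf $z$. It contains $(A,a)$ iff $a\in P(A,v)$, where $v$ is the ancestor of $z$ on the level of $A$. Every concept meets every block.

We first prove the lower bound, which holds for all choices of patterns. The adversary starts with the window $A_0$ of roots. In phase $j$, it answers each hypothesis with an instance $(A_j,a)$ contained in that hypothesis, labeled 0, and calls the node $a$ *spoiled*. These answers are consistent with every leaf below an unspoiled node of $A_j$.

A phase $j<\ell$ lasts for $k/2$ queries. Lemma 2(c) then provides a window $A_{j+1}$ among the children of unspoiled nodes. Phase $\ell$ lasts for $k-1$ queries and leaves some leaf of $A_\ell$ unspoiled. Its concept is consistent with all $k\ell/2+k-1$ counterexamples, so the learner needs at least one more query.

We now show that, with positive probability, there is no chain of length $t=20(k+\ell)$. By Lemma 2(b) and $k^2\le2^k$, the number of ways to choose its instances, labels and leaves $z_1,\dots,z_t$ is at most
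$$(2|X|\,k4^\ell)^t\le 2^{(6k+6\ell+6)t}.$$
Fix a choice that has positive probability of being a chain.

Let $s<i<i'$. In a chain, the concepts of $z_i$ and $z_{i'}$ differ on $x_i$. So these leaves have different ancestors on the level of $x_i$, and hence on the level of $x_s$, which is at least as deep. Thus $z_{s+1},\dots,z_t$ have distinct ancestors on the level of $x_s$. At most $k$ of these ancestors lie in the window of $x_s$.

It follows that at least $t(t-1)/2-tk$ of the equations in (2) concern random patterns, and no two concern the same element of the same pattern. Any $m\ge1$ such equations on one pattern hold with probability at most
$$\frac{2^{k-m}}{2^k-1}\le (8/15)^m\le 2^{-0.9m}.$$
The fixed choice is therefore a chain with probability at most
$$2^{-0.9t((t-1)/2-k)}=2^{-(8.1k+9\ell-0.45)t}.$$
Since $k\ge4$, we have $8.1k+9\ell-0.45>6k+6\ell+6$. The union bound and Lemma 3 finish the proof. •

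For $\ell=k$, the class has $2^{O(k)}$ concepts and instances. Every restriction can be identified with $O(k)$ MQs, but $\Omega(k^2)$ EQs are necessary. So the upper bound in (1) is attained up to a constant factor. By (F1), so is the bound $\lceil\mathrm{scdim}\cdot\ln|\mathcal C|\rceil+1$ of [5, Theorem 2].

### 2.3 Constant Littlestone Dimension

We next arrange that a few positive examples nearly identify the target, while negative examples remain of little use.

**Theorem 5** *There is a constant $L_0$ such that, for infinitely many $q$, some class $\mathcal C$ satisfies*
$$\mathrm{Ldim}(\mathcal C)\le L_0,\qquad |\mathcal C|\le q^6,\qquad h^{MQ}(\mathcal C)\le q,\qquad \mathrm{LC}^{EQ}(\mathcal C)\ge \tfrac1{88}\,q\log q.$$

**Proof.** Let $k$ be a large multiple of 4, and put $\ell=k-1$, $r=2^k$ and $q=11kr$. The instances are the triples $(A,v,a)$, where $A$ is a window, $v\in A$, and $a$ is one of $r$ *colors*. Call $(v,a)$ the *type* of this instance.

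Attach $r^3$ independent random concepts to each leaf. A concept is *below* a window if its leaf is, and *outside* it otherwise. Each concept is the union of two parts.

- The concept gives each of the $k$ ancestors $v$ of its leaf an independent uniform color $a$. These pairs $(v,a)$ are its *types*. Its *planted part* consists of all instances of these types.
- If the concept is outside $A$, its *noise part* contains each instance in the block of $A$ independently with probability $r^{-1/2}$. If it is below $A$, it has no noise in that block.

There are at most $r^3$ leaves and $r^6$ concepts. By Lemma 2(b), there are at most $r^{11}$ instances, and the same bound holds for types. We require four properties.

1. Every concept meets every block.
2. If at most $r/2$ colors are forbidden at each ancestor of a leaf, some concept attached to that leaf uses no forbidden color.
3. There are no $r$ concepts and $r$ instances such that the concepts agree on these instances and each concept is outside the windows of at least $r/2$ of the instances.
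4. No 36 concepts have 36 types in common, and no 36 noise parts have 36 instances in common.

By the union bound, their failure probabilities are at most
$$r^{17}e^{-k\sqrt r},\qquad r^3\,2^{kr}(1-1/r)^{r^3},\qquad (2r^{17})^r\,(1-r^{-1/2})^{r^2/2},\qquad 2r^{17\cdot36-36^2/2},$$
respectively. For the second bound, a concept avoids the forbidden colors with probability at least $2^{-k}=1/r$. For the third, fix the common labels; each noise entry matches its label with probability at most $1-r^{-1/2}$. For the fourth, a concept has 36 given types, or 36 given noise instances, with probability at most $r^{-36/2}$. All four bounds tend to 0, so we may fix a class with all four properties.

*Littlestone dimension.* To learn a planted part, predict 1 exactly on the types already seen to be positive. After 36 mistakes, Property 4 leaves at most 35 candidates. So the planted parts have Littlestone dimension at most 70. The same argument, with instances in place of types, applies to the noise parts. Now (F4) gives $L_0$.

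*Lower bound.* The adversary runs $k$ phases of $kr/4$ queries each, starting with the window $A_0$ of roots. In phase $j$, it returns an instance of the hypothesis in the block of $A_j$, labeled 0. This is possible by Property 1. The answer $(A_j,v,a)$ forbids color $a$ at $v$.

Call $v$ spoiled if more than $r/2$ of its colors are forbidden. At most $k/2$ nodes of $A_j$ are spoiled. For $j<\ell$, choose $A_{j+1}$ among the children of the others, by Lemma 2(c). After the last phase, some leaf of $A_\ell$ has no spoiled ancestor. Property 2 gives a concept at this leaf that uses no forbidden color. It is below every $A_j$, so it is consistent with all answers. Hence $\mathrm{LC}^{EQ}(\mathcal C)>k^2r/4\ge(q\log q)/88$.

*Upper bound.* Consider a chain of length $t>2r$. The concepts $C_i$ with $i>r$ agree on $x_1,\dots,x_r$. By Property 3, at least $t-2r$ of them are below the windows of more than half of these $r$ instances. By averaging, one of $x_1,\dots,x_r$ has a window $A$ such that
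$$I=\{i>r: C_i\text{ is below }A\}\quad\text{satisfies}\quad |I|\ge (t-2r)/2.$$
Partition $I$ into groups $I_v$, $v\in A$, according to the ancestor in $A$ of the leaf of $C_i$. We count three kinds of indices.

Call the $r$ largest indices of each group *late*, or all of them if the group has fewer than $r$. There are at most $kr$ late indices.

Let $i\in I_v$ not be late, and write $x_i=(A',u,a)$. The level of $A'$ is at most that of $v$. Call $i$ *regular* if $v$ is below $A'$, and *noisy* otherwise. If $i$ is noisy, the $r$ late concepts of $I_v$ are all outside $A'$, and they agree on $x_i$. By Property 3, each group has fewer than $r$ noisy indices. So there are at most $kr$ in all.

If $i$ is regular, then $x_i$ separates $C_i$ from a late concept of $I_v$, and both are below $A'$. So exactly one of the two has type $(u,a)$. In particular, $u$ is an ancestor of $v$.

No earlier instance $x_s$ of the chain has the same type $(u,a)$. Otherwise its window would contain $u$, both concepts would be below that window, and they would differ on $x_s$, contrary to (2). Thus regular indices have distinct types. By Lemma 2(a) there are at most $3k$ choices of $u$, and so at most $3kr$ regular indices.

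Altogether $|I|\le5kr$, whence $t\le 10kr+2r<q$. Lemma 3 applies. •

By (F1), this class also attains the bound (F2) up to a constant factor.

## 3 The Largest Possible Gap

Theorem 4 gives a quadratic gap in (1). Subsection 3.1 shows that a strictly proper gap cannot be larger. Subsection 3.2 shows that longer hypotheses allow one more logarithmic factor, and Subsection 3.3 combines the bounds.

### 3.1 Strictly Proper Hypotheses

We need a weighted form of the voting argument from [5, Theorem 2].

**Lemma 6** *Let $d\ge\max\{2,\mathrm{scdim}(\mathcal C,\mathcal H)\}$. For every probability distribution on $\mathcal C$, there is an $H\in\mathcal H$ such that, for each $x$, the concepts agreeing with $H$ on $x$ have probability at least $1/d$.*

**Proof.** Let the sample $Q$ give $x$ the label $b$ if the concepts with $C(x)\neq b$ have probability less than $1/d$. Since $d\ge2$, no instance gets both labels. By the union bound, any set of at most $d$ examples of $Q$ is consistent with a concept. So $Q$ is consistent with some $H\in\mathcal H$. If the conclusion failed at $x$, then $Q(x)$ would be $1-H(x)$. •

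We apply the lemma to the hypotheses of simulated runs of a learner. Weighting such runs is the technique of Auer and Long [4]. Strict properness makes each of their hypotheses a concept, as the lemma requires.

**Theorem 7** *For every class $\mathcal C$, with $d=\max\{2,\mathrm{scdim}(\mathcal C)\}$,*
$$\mathrm{LC}^{EQ}(\mathcal C)\le 2d\cdot \mathrm{LC}^{EQ,MQ}(\mathcal C).$$

**Proof.** Let $B$ be a strictly proper learner that needs at most $q$ EQs and MQs. We keep a pool of partial runs of $B$, beginning with the empty run. A run that has received $t$ answers has weight $2^{-t}$.

Whenever a run asks an MQ, replace it by its two continuations. Discard a run if it has received $q$ answers, or if its answers fit no concept. These steps do not increase the total weight. When they are complete, every run is waiting at an EQ with a hypothesis from $\mathcal C$.

Apply Lemma 6 to these hypotheses, with normalized weights, and ask the resulting $H$. Pass a counterexample $x$ to all runs whose hypotheses agree with $H$ on $x$. They carry at least a fraction $1/d$ of the weight, and their weights are halved. So after $T$ counterexamples, the total weight is at most $e^{-T/(2d)}$.

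One run has received only answers that are correct for the target, none of them YES. It has at most $q-1$ answers and is never discarded. Hence $2^{1-q}\le e^{-T/(2d)}$, and the number of EQs is at most $2d(q-1)\ln2+1\le 2dq$. •

### 3.2 Longer Hypotheses

Theorem 7 fails for general $\mathcal H$, even with a larger constant. In the next example, a learner that knows a short *key* of the target is free to choose the rest of its hypothesis. MQs can read the key from any one block. Against EQs alone, the adversary gives only one answer per block.

**Theorem 8** *For all integers $p\ge16$ and $4\le L\le p$, there are classes $\mathcal C\subseteq\mathcal H$ on at most $p^4$ instances with*
$$|\mathcal C|\le p^{L+3},\qquad h(\mathcal C,\mathcal H)\le13p,\qquad \mathrm{LC}^{EQ}(\mathcal C,\mathcal H)>(L-3)(p-1)\ln p.$$

**Proof.** Let $T=\lfloor(L-3)(p-1)\ln p\rfloor$, so that $T<p^2\ln p<p^3$. We need a set $Y\subseteq\mathbb Z_p^T$ of at most $p^L$ words with two properties.

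1. Every word of $\mathbb Z_p^T$ differs from some word of $Y$ in all coordinates.
2. No nine words of $Y$ agree on $2L$ coordinates.

Draw $p^L$ words independently and uniformly. Each differs everywhere from a fixed word with probability $(1-1/p)^T\ge e^{-T/(p-1)}\ge p^{3-L}$. So the first property fails with probability at most $p^Te^{-p^3}<1/2$. The second fails with probability at most $T^{2L}p^{9L}p^{-16L}\le p^{-L}$. Thus $Y$ exists.

The domain consists of the $p^3$ keys $\kappa=(\kappa_1,\kappa_2,\kappa_3)\in\mathbb Z_p^3$ and, disjointly, the blocks
$$B_t=\{t\}\times\{0,1,2,3\}\times\mathbb Z_p,\qquad 1\le t\le T.$$
Its size is $p^3+4pT\le p^4$. Put $\kappa_0=0$. For each key $\kappa$ and each $y\in Y$, there is a concept
$$C_{\kappa,y}=\{\kappa\}\cup\{(t,i,y_t+\kappa_i):1\le t\le T,\ 0\le i\le3\}.$$
Let $\mathcal H$ consist of all sets that contain a key or meet every block.

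The adversary answers the $t$-th hypothesis, for $t\le T$, with one of its elements labeled 0. It chooses a key if there is one, and otherwise an element $(t,i_t,a_t)$ of $B_t$. Since $T<p^3$, some key $\kappa$ is never returned. By Property 1, some $y\in Y$ has $y_t\ne a_t-\kappa_{i_t}$ in all rounds where a block element was returned. So $C_{\kappa,y}$ is consistent with all $T$ answers, and at least $T+1$ queries are needed.

For the upper bound, fix a subdomain $S$. There are two cases.

- If $S$ omits a key, or omits an element of every block, then every subset of $S$ belongs to $\mathcal H|S$.
- Otherwise $S$ contains all keys and a whole block. The $4p$ MQs on this block reveal the target's key $\kappa$. Every subset of $S$ containing $\kappa$ belongs to $\mathcal H|S$, and we count $\kappa$ as a known positive example.

In either case, the learner may now propose any subset of $S$ that contains the known positive examples. It proposes exactly this set until it succeeds or knows $8L$ positive examples. At most one of them is a key, so $2L$ of them have the same middle coordinate $i$. For each possible key, these determine $2L$ coordinates of $y$. By Property 2, at most $8p^3$ concepts remain.

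The learner finishes by repeatedly proposing the majority vote of the version space. This vote contains all known positive examples, and each counterexample at least halves the version space. The total number of queries is at most $4p+8L+3\log p+4\le13p$. •

### 3.3 Proof of Theorem 1

**Proof.** We begin with the upper bounds. By (F1), the strong consistency dimension is at most $q$. Apply Lemma 6 with $d=q$ to the uniform distribution on the version space. Each counterexample removes at least a fraction $1/q$ of it. After $\lceil q\ln(N/q)\rceil$ queries, at most $q$ concepts remain, and these can be tried in turn. This gives $O(q\log(2N/q))$ in both parts.

In (a), Theorem 7 also gives $2q^2$. In (b), (F3) gives $\mathrm{Ldim}(\mathcal C)=O(q)$, and then (F2) gives $O(q^2\log q)$.

For the lower bounds we may assume that $q$ is large, because both expressions are bounded when $q$ is bounded. For (a), apply Theorem 4 with
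$$k=4\lfloor q/160\rfloor,\qquad \ell=\min\{k,\lfloor\log_4(N/k)\rfloor\}.$$
Then $|\mathcal C|\le N$ and $h(\mathcal C)\le h^{MQ}(\mathcal C)\le 40k\le q$. The number of EQs needed is at least $k(\ell+2)/2=\Omega(q\min\{q,\log(2N/q)\})$.

This also proves (b) when $\log(2N/q)\le q$. Otherwise $N\ge2^q$, and we apply Theorem 8 with
$$p=\lfloor q/13\rfloor,\qquad L=\min\{p,\lfloor\log_pN\rfloor-3\}.$$
For large $q$ we have $L\ge6$. The lower bound is then $\Omega(pL\log p)=\Omega(q\min\{q\log q,\log N\})$. •

## 4 Uniform Teachers and Longer Hypotheses

For a distribution $D$ on $X$ and a target $C$, the *$D$-teacher* of [5] answers YES to $H$ if the symmetric difference $C\oplus H$ has probability zero. Otherwise it draws a counterexample from $D$ conditioned on $C\oplus H$. Let $\mathcal D_{unif}$ be the set of distributions that are uniform on a nonempty subset of $X$.

For $0<\delta<1$, let $\mathrm{LC}^{EQ[\mathcal D_{unif}]}(\mathcal C,\mathcal H,\delta)$ be the least $q$ such that some randomized learner receives YES within $q$ queries, with probability at least $1-\delta$, for all $C\in\mathcal C$ and $D\in\mathcal D_{unif}$.

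The lower bound in [5, Theorem 17] uses a 1-sphere. This is a family of concepts that each contradict a forbidden sample at one point, and the teacher's distribution omits the target's point. For longer hypotheses large spheres may not exist, because the majority vote of three concepts on a sphere is consistent with its center. We let each concept contradict the sample at many points, as in Angluin's approximate fingerprints [2], and let the distribution omit all of them.

**Lemma 9** *Let $Q$ be a sample consistent with no hypothesis. Let $\mathcal V\subseteq\mathcal C$ be nonempty, and suppose that each example of $Q$ is contradicted by less than a fraction $\theta$ of $\mathcal V$. Then every randomized learner that asks at most $q\ge1$ queries succeeds with probability less than $q\theta$ for some $C\in\mathcal V$ and $D\in\mathcal D_{unif}$.*

**Proof.** For $H\in\mathcal H$, let $E_H$ be the nonempty set of instances at which $H$ contradicts $Q$. For $C\in\mathcal V$, let $S_C$ be the set of instances at which $Q$ is defined and agrees with $C$. Let $D_C$ be uniform on $S_C$, or on $X$ if $S_C$ is empty.

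Run the learner against an imaginary teacher that never says YES. It answers $H$ with a uniform element $x$ of $E_H$, labeled $Q(x)$. Let $x_1,x_2,\dots$ be its at most $q$ answers. Their distribution does not depend on any target.

Now fix $C\in\mathcal V$. We have $(C\oplus H)\cap S_C=E_H\cap S_C$. Whenever this set is nonempty, the $D_C$-teacher returns a uniform element of it, labeled according to $Q$. This is also the distribution of the imaginary answer, conditioned on lying in $S_C$. We can therefore couple the real and imaginary runs so that they coincide until some $x_i$ falls outside $S_C$. The real run can succeed only if this happens.

For $C$ uniform in $\mathcal V$ and independent of the imaginary run, each $x_i$ lies outside $S_C$ with probability less than $\theta$. So the success probability, averaged over the pairs $(C,D_C)$, is less than $q\theta$. •

**Theorem 10** *For all $\mathcal C\subseteq\mathcal H$ and $0<\delta<1$, with $q=\mathrm{LC}^{EQ[\mathcal D_{unif}]}(\mathcal C,\mathcal H,\delta)$,*
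$$q\le \mathrm{LC}^{EQ}(\mathcal C,\mathcal H)\le\Big\lceil\frac{q\ln|\mathcal C|}{1-\delta}\Big\rceil+1.$$

**Proof.** The first inequality is immediate. For the second, assume $|\mathcal C|\ge2$ and put $\theta=(1-\delta)/q$. We have $\theta\le1/2$. This is clear for $q\ge2$. For $q=1$, concentrate $D$ on an instance where two concepts differ; one query cannot succeed for both with probability above $1/2$.

Given the version space $\mathcal V$, let $Q$ give $x$ the label $b$ if less than a fraction $\theta$ of $\mathcal V$ disagrees with $b$ on $x$. Some $H\in\mathcal H$ is consistent with $Q$, since otherwise Lemma 9 would contradict the definition of $q$. As in Lemma 6, every counterexample to $H$ removes at least a fraction $\theta$ of $\mathcal V$. After $\lceil\theta^{-1}\ln|\mathcal C|\rceil$ such queries only the target remains, and one more query succeeds. •

For a representation class, $\ln|\mathcal C_{n,m}|=O(m)$. Theorem 10 thus answers the question in Section 4.2 of [5].

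**Corollary 11** *Fix $0<\delta<1$. A representation class can be learned from $\mathcal D_{unif}$-teachers by a randomized learner, with polynomially many queries of polynomial size, iff it can be learned deterministically with polynomially many ordinary EQs of polynomial size.*

For example, it now follows from [2] that DNF formulas cannot be learned from $\mathcal D_{unif}$-teachers with polynomially many DNF hypotheses of polynomial size.

The factor $\ln|\mathcal C|$ in Theorem 10 is necessary. We show this with disjoint copies of a standard integrality gap example for set cover [15].

**Theorem 12** *For all integers $g,\ell\ge1$, there are classes $\mathcal C\subseteq\mathcal H$ with $|\mathcal C|<g2^\ell$ and*
$$\mathrm{LC}^{EQ}(\mathcal C,\mathcal H)\ge\mathrm{scdim}(\mathcal C,\mathcal H)=g\ell,\qquad \mathrm{LC}^{EQ[\mathcal D_{unif}]}(\mathcal C,\mathcal H,\delta)\le\lceil2g\ln(1/\delta)\rceil+\ell.$$

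**Proof.** Let $X=\{1,\dots,g\}\times\mathbb F_2^\ell$. The concepts are the sets $\{(\gamma,w):w\cdot y=1\}$, for $1\le\gamma\le g$ and nonzero $y\in\mathbb F_2^\ell$. The hypotheses are all nonempty sets.

The only sample consistent with no hypothesis labels all of $X$ with 0. A subsample of it excludes every concept iff, for each $\gamma$, its vectors $w$ span $\mathbb F_2^\ell$. So the strong consistency dimension is $g\ell$. It bounds $\mathrm{LC}^{EQ}$ from below by (F1) and (1).

The randomized learner proposes independent uniform singletons. Each is contained in the target with probability $1/(2g)$, and then the reply is YES or a positive example. Such a reply comes within $\lceil2g\ln(1/\delta)\rceil$ queries with probability at least $1-\delta$. A positive example leaves at most $2^{\ell-1}$ concepts. All later majority votes contain this example and so belong to $\mathcal H$. Proposing them takes at most $\ell$ further queries. •

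For fixed $\delta$ and $\ell\le g\le2^\ell$, this matches Theorem 10 up to a constant factor. It also shows that the lower bound $(1-\delta)\,\mathrm{scdim}$ of [5, Corollary 18] does not extend to longer hypotheses, although its consequence for polynomial learnability does. We leave open whether the factor $\ln|\mathcal C|$ in Theorem 10 is also necessary when $\mathcal H=\mathcal C$.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[2] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[3] D. Angluin and T. Dohrn. The power of random counterexamples. In *Proc. ALT*, 2017.

[4] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36:147–181, 1999.

[5] J. L. Balcázar, J. Castro, D. Guijarro, and H.-U. Simon. The consistency dimension and distribution-dependent learning from queries. *Theoretical Computer Science*, 288(2):197–215, 2002. Statement numbers refer to the version of March 30, 2000.

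[6] M. Braverman, R. Livni, Y. Mansour, S. Moran, and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

[7] H. Chase and J. Freitag. Bounds in query learning. In *Proc. COLT*, 2020.

[8] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15:201–221, 1994.

[9] D. Gavinsky and A. Owshanko. PExact = Exact learning. In *Proc. COLT*, pages 200–209, 2004.

[10] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Near-tight closure bounds for Littlestone and threshold dimensions. In *Proc. ALT*, 2021.

[11] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *Proc. COLT*, 2021.

[12] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.

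[13] G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the eluder dimension. In *Proc. NeurIPS*, 2022.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[15] V. V. Vazirani. *Approximation Algorithms*. Springer, 2001.
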